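\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BQP}{\textup{BQP}}
\newcommand{\QAP}{\textup{QAP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\title{Affine images of subgraph isomorphism polytopes\\ and Boolean quadratic polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Young polytope $P((N-2,2))$ is the convex hull of the matrices by which the permutations of the vertices of $K_N$ act on its edges.
These polytopes, the quadratic assignment polytopes $\QAP(n)$, and the Boolean quadratic polytopes $\BQP(m)$ are affine images of faces of one another, with polynomial growth of the parameter.
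We ask what remains true if passing to a face is forbidden.

We show that every 0/1-polytope whose vertex set is accepted by a nondeterministic circuit of size $s$ is an affine image of the whole polytope $P((N-2,2))$ with $N=2^{(\log s)^{O(\log\log s)}}$.
This applies, with $s=n^{O(1)}$, to $\QAP(n)$ and to all its faces.
The bound uses a private information retrieval protocol from a recent preprint; the published protocol of Dvir and Gopi gives $N=2^{s^{o(1)}}$.
In contrast, the least $m$ for which $P((n-2,2))$ or $\QAP(n)$ is an affine image of $\BQP(m)$ is $n^{\Theta(n)}$.
\end{abstract}

\emph{The Young polytope} $\phi_n=P((n-2,2))$, $n\ge3$, is the convex hull of the $n!$ permutation matrices of order $\binom n2$ that describe the action of the symmetric group on the edges of $K_n$~\cite{Onn:1993}.
\emph{The quadratic assignment polytope} and \emph{the Boolean quadratic polytope} are
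\[
\QAP(n)=\conv\{\bm y\otimes\bm y \mid \bm y\in\mathcal P_n\},\qquad
\BQP(n)=\conv\{\bm x\otimes\bm x \mid \bm x\in\{0,1\}^n\},
\]
where $\mathcal P_n$ is the set of $n\times n$ permutation matrices.
Both $\phi_n$ and $\QAP(n)$ model the subgraph isomorphism problem~\cite{Onn:2009}.
We call a polytope $P$ a \emph{projection} of a polytope $P'$ if $P=L(P')$ for some affine map $L$.

Maksimenko~\cite{Maksimenko:2017} compared the three families.
Up to affine isomorphism, $\QAP(n)$ is a face of $\BQP(n^2)$, and $\BQP(n)$ is a face of $\phi_{2n}$.
In the other direction, $\phi_n$ is a projection of $\QAP(n)$.
It is not a face of any $\QAP(N)$, because $\QAP(N)$ is 3-neighborly and $\phi_n$ is not.
One relation is missing from this list: \emph{for which $N$ is $\QAP(n)$ a projection of $\phi_N$?}
The value $N=n!$ is enough, since $\phi_N$ projects onto a simplex with $N$ vertices.

More generally, which polytopes are projections of $\phi_N$?
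For projections of \emph{faces} the answer is the polyhedral form of Cook's theorem~\cite{Maksimenko:2012}: the polytope of any linear combinatorial optimization problem is a projection of a face of $\BQP(m)$, and hence of a face of $\phi_{2m}$, with polynomial $m$.
Many other families share this property~\cite{Maksimenko:2016}.
The face is essential to these reductions, as it discards the vertices that do not encode a feasible solution.
Without it, every one of the $N!$ vertices of $\phi_N$ has to be mapped into the target polytope.

We show that this can be arranged at a cost slightly above quasipolynomial.
A set $X\subseteq\{0,1\}^n$ is \emph{accepted by a nondeterministic circuit of size $s$} if $X=\{\bm x\mid \exists\bm w\ \Gamma(\bm x,\bm w)=1\}$ for a Boolean circuit $\Gamma$ of fan-in two with at most $s$ gates, inputs included.
We write $\log$ for the binary logarithm.

\begin{theorem}\label{thm:1}
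There is an absolute constant $C$ with the following property.
If a nonempty set $X\subseteq\{0,1\}^n$ is accepted by a nondeterministic circuit of size $s\ge4$, then $\conv X$ is a projection of $\phi_N$, and hence of $\QAP(N)$, for every
\[
N\ge 2^{(\log s)^{C\log\log s}}.
\]
\end{theorem}

In particular, $\QAP(n)$ is a projection of $\phi_N$ with $N=2^{(\log n)^{O(\log\log n)}}$.
The same bound holds for the stable set polytope of any graph on $n$ vertices.
It also holds for every nonempty face of $\BQP(n)$, $\QAP(n)$ or $\phi_n$, since the affine hull of a set of 0/1-vectors is given by equations of polynomial bit length.

The proof converts any one-round two-server private information retrieval protocol~\cite{Chor:1998}, with perfect correctness and privacy, into a projection.
If the protocol exchanges $c(K)$ bits for a database of $K$ bits, then
\begin{equation}\label{eq:main}
\log N=O\bigl((c(K)+\log s)^9\bigr)\quad\text{suffices, for some } K=s^{O(1)}.
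\end{equation}
Theorem~\ref{thm:1} follows from~\eqref{eq:main} and the bound $c(K)=(\log K)^{O(\log\log K)}$ of the recent preprint~\cite[Theorem~22]{PIR:2026}.
The earlier bound $c(K)=2^{O(\sqrt{\log K\log\log K})}$ of Dvir and Gopi~\cite{Dvir:2016} already gives $N=2^{s^{o(1)}}$.
We do not know whether a polynomial $N$ is possible, even for $\QAP(n)$.

The hypothesis on circuits is necessary, as a rounding argument in the manner of~\cite{Rothvoss:2013} shows.

\begin{proposition}\label{prop:1}
If $X\subseteq\{0,1\}^n$ and $\conv X$ is a projection of $\phi_N$, then $X$ is accepted by a nondeterministic circuit of size $(nN)^{O(1)}$.
\end{proposition}

Theorem~\ref{thm:1} extends to the Young polytope $P(\lambda)$ of every partition $\lambda$ of $N$ other than $(N)$ and $(N-1,1)$.
Indeed, by Young's rule the permutation module of $\lambda$ contains all irreducible constituents of the module of $(N-2,2)$, so $P(\lambda)$ projects onto $\phi_N$ (cf.~\cite{Onn:1993}).
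Both exceptions are genuine.
The first is a point.
The second is the Birkhoff polytope, which has $N^2$ facets and so projects onto $\BQP(n)$ only if $N^2\ge1.5^n$~\cite{Kaibel:2015}.

On the other hand, $\phi_N$ cannot be replaced by a Boolean quadratic polytope.

\begin{theorem}\label{thm:2}
There is an absolute constant $\gamma_0>0$ such that, for all sufficiently large $n$, the least $m$ for which $\phi_n$ is a projection of $\BQP(m)$ satisfies
\[
(n!)^{\gamma_0}\le m<2\cdot n!.
\]
The same bounds hold with $\QAP(n)$ in place of $\phi_n$.
\end{theorem}

Thus $\QAP(n)$ is a face of $\BQP(m)$ for $m=n^2$, but becomes a projection only at $m=n^{\Theta(n)}$.
The opposite direction is cheap.
Recording which of the first $n+1$ vertices of $K_{2n+2}$ are sent to different halves of the vertex set projects $\phi_{2n+2}$ onto the cut polytope of $K_{n+1}$, which is affinely isomorphic to $\BQP(n)$~\cite{Deza:1997}.
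So projections separate families that are equivalent when faces are allowed.

The proof of Theorem~\ref{thm:1} reads a permutation as a possibly corrupted probabilistically checkable proof, from which the coordinates of a point of $X$ can be decoded.
Such proofs are due to Moshkovitz and Raz~\cite{Moshkovitz:2010} and to Dinur and Harsha~\cite{Dinur:2013}, and the algebraic construction below is a standard one.
An exact projection needs two further properties.
The decoding error must be small \emph{relative to} the corruption, however small the corruption is (Lemma~\ref{lem:types}).
Also, if a proof mixes several points of $X$, all coordinates must see almost the same mixture; private retrieval provides this (Lemma~\ref{lem:scheme}).
The proof of Theorem~\ref{thm:2} is related to the lower bound of Kerenidis and de Wolf~\cite{Kerenidis:2004} for locally decodable codes, and to the use of Grothendieck's inequality for quadratic polynomials in~\cite{Aaronson:2016}.

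\section{Proofs}

The coordinates of a point $\bm z\in\phi_N$ are denoted by $z_{I,J}$, where $I$ and $J$ are two-element subsets of $[N]$.
The vertex $\bm z^\pi$ corresponding to a permutation $\pi$ has $z_{I,J}=1$ if $\pi(I)=J$, and $z_{I,J}=0$ otherwise.

Besides the retrieval protocols, we use the following known results.

\emph{The low-degree test} (\cite[Theorem~1.5]{Harsha:2024}, improving~\cite{Arora:2003}).
There is a constant $\tau\in(0,1]$ such that the following holds for every prime $p$, all $M$ and $d$, and $1\ge\delta>\delta_0>(d/p)^\tau$.
Let $f\colon\F_p^M\to\F_p$, and let a polynomial of degree at most $d$ be given on each line of $\F_p^M$.
Suppose that, for a random line and a random point on it, this polynomial agrees with $f$ with probability at least $\delta$.
Then some $M$-variate polynomial of total degree at most $d$ agrees with $f$ on a fraction at least $\delta-\delta_0$ of $\F_p^M$.

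\emph{Matrix tail bounds}~\cite{Tropp:2012}.
If $Z_1,\dots,Z_R$ are independent $d_1\times d_2$ matrices with mean zero and operator norm at most $2$, then
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[\|Z_1+\dots+Z_R\|\ge\varepsilon R\bigr]\le(d_1+d_2)\,e^{-\varepsilon^2R/32}.
\end{equation}
If $Z_1,\dots,Z_R$ are independent positive semidefinite $d_1\times d_1$ matrices with $\|Z_j\|\le1$ and $\|\sum_j\E Z_j\|\le1$, then
\begin{equation}\label{eq:chernoff}
\Pr\bigl[\|Z_1+\dots+Z_R\|\ge u\bigr]\le d_1(e/u)^u\qquad\text{for } u\ge e.
\end{equation}

\emph{Grothendieck's factorization theorem} (see~\cite[Section~2]{Pisier:2012}).
For a nonnegative vector $w$ put $\|\bm x\|_w^2=\sum_t w(t)x_t^2$.
If a real square matrix $A$ satisfies $|\bm x^TA\bm y|\le1$ for all $\bm x,\bm y$ with entries in $[-1,1]$, then there are probability vectors $\mu,\nu$ with $|\bm x^TA\bm y|\le K_G\|\bm x\|_\mu\|\bm y\|_\nu$ for all real $\bm x,\bm y$, where $K_G<2$.
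A small perturbation of $(\mu+\nu)/2$ is then a strictly positive probability vector $w$ with
\begin{equation}\label{eq:groth}
\|A\bm x\|_{1/w}\le4\|\bm x\|_w\qquad\text{for all }\bm x.
\end{equation}

We begin by choosing coordinates in which the target polytope is not too thin.

\begin{lemma}\label{lem:round}
Let $X$ and $s$ be as in Theorem~\ref{thm:1}, with $|X|\ge2$.
There are a set $Y\subseteq\{0,1\}^h$, accepted by a nondeterministic circuit of size $s^{O(1)}$, and an affine map $B\colon\R^h\to\R^n$ with $B(Y)=X$, such that the following holds.
If $\mu$ is a nonnegative measure on $Y$ of total mass $1-\rho$, where $0\le\rho\le1$, and $\hat{\bm y}\in\R^h$ satisfies
\[
\Bigl|\hat y_i-\sum_{\bm y\in Y}\mu(\bm y)y_i\Bigr|\le\frac{\rho}{nh},\qquad i\in[h],
\]
then $B(\hat{\bm y})\in\conv X$.
\end{lemma}

\begin{proof}
Let $n'=\dim\conv X$.
Choose $\bm x^0,\dots,\bm x^{n'}\in X$ spanning a simplex of maximum volume, and let $\bm o$ be its barycenter.
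The barycentric coordinates $\lambda_j(\bm x)$ of a point $\bm x\in X$ are signed ratios of volumes, so $|\lambda_j(\bm x)|\le1$.
By Cramer's rule there is a positive integer $\Delta\le(n+1)!$ such that each $\Delta\lambda_j$ is given by an affine function with integer coefficients of absolute value at most $(n+1)!$.

Let $\bm y(\bm x)\in\{0,1\}^h$ list the binary digits, at the places $2^b\le\Delta$, of the positive and negative parts of all the integers $\Delta\lambda_j(\bm x)$.
The set $Y=\{\bm y(\bm x)\mid\bm x\in X\}$ is accepted by a circuit of size $s^{O(1)}$ that guesses $\bm x$.
We have
\[
\bm x=\bm o+\sum_j\lambda_j(\bm x)(\bm x^j-\bm o)=\bm o+\sum_{i\in[h]} y_i(\bm x)\bm u_i,
\]
where each $\bm u_i$ has the form $\pm2^b(\bm x^j-\bm o)/\Delta$.
Put $B(\bm y)=\bm o+\sum_iy_i\bm u_i$.

The simplex contains $\bm o+t(\bm x^j-\bm o)$ for $-1/n'\le t\le1$, so it contains all points $\bm o\pm\bm u_i/n$.
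Hence $B(\bm y')\in\conv X$ whenever $\|\bm y'\|_1\le1/n$.
By assumption, $\hat{\bm y}=\sum_{\bm y}\mu(\bm y)\bm y+\rho\bm y'$ for such a vector $\bm y'$, and this is a convex combination.
\end{proof}

A \emph{scheme for $K$ bits of cost $c$} consists of disjoint sets $Q_1,Q_2$ with at most $2^c$ elements each, distributions $T_1,\dots,T_K$ on $Q_1\times Q_2$, and $\{0,1\}$-valued functions $\Dec_1,\dots,\Dec_K$.
The two marginals of $T_i$ must not depend on $i$, and for every $\bm y\in\{0,1\}^K$ there must be a table $A\colon Q_1\cup Q_2\to\{0,\dots,2^c-1\}$ with
\begin{equation}\label{eq:dec}
\Dec_i\bigl(q_1,q_2,A(q_1),A(q_2)\bigr)=y_i\qquad\text{for all $i$ and all }(q_1,q_2)\in\supp T_i.
\end{equation}
A one-round two-server protocol with perfect correctness, perfect privacy and communication $c$ gives a scheme of cost $O(c)$: the $q_j$ are the queries and $A$ lists the answers.
(If the reconstruction uses the random string of the user, fix one possible string for each triple $i,q_1,q_2$.)
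From now on $c(K)$ is the least cost of a scheme for $K$ bits.
It obeys the bounds quoted after~\eqref{eq:main}; in particular, $c(K)=O(\sqrt K)$.

\begin{lemma}\label{lem:scheme}
For $h\ge1$ and $0<\varepsilon<1$ there is a scheme for $h$ bits of cost $2c(K)$, where $K=O(h^4/\varepsilon^4)$, with the following property.
Let $T=\frac1h\sum_iT_i$.
Then for all $f\colon Q_1\to\R$, $g\colon Q_2\to\R$ and $i\in[h]$,
\begin{align}
|\E_T fg-\E f\,\E g|&\le\tfrac12\sqrt{\Var f\,\Var g},\label{eq:gap}\\
|\E_{T_i}fg-\E_Tfg|&\le\varepsilon\sqrt{\Var f\,\Var g}.\label{eq:close}
\end{align}
The means and variances of $f$ and $g$ refer to the common marginals.
\end{lemma}

\begin{proof}
Let $K=\lceil C_1h^4/\varepsilon^4\rceil$ for a large constant $C_1$, and take a scheme for $K$ bits of cost $c(K)$.
Replace each query by an ordered pair of queries, both of which are answered.
To retrieve bit $j$, choose one of the two positions at random and put the original pair of queries for $j$ there.
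Fill the other position with independent samples from the two marginals.
This gives a scheme of cost $2c(K)$; to decode, fix for each pair in the support one way in which it can arise.
Call its distributions $D_j$ and its marginals $\nu_1,\nu_2$, and discard the queries of probability zero.

Let $f,g$ have mean zero, and let $f_1,f_2$ and $g_1,g_2$ be their conditional expectations given the first and the second position.
Since $\nu_1$ is a product measure, $\|f_1\|^2+\|f_2\|^2\le\|f\|^2$ in $L_2$, and likewise for $g$.
Therefore
\[
|\E_{D_j}fg|\le\tfrac12\bigl(\|f_1\|\|g_1\|+\|f_2\|\|g_2\|\bigr)\le\tfrac12\|f\|\|g\|.
\]
So~\eqref{eq:gap} holds for every mixture of the $D_j$.

Let $R=\lfloor K/h\rfloor$, and index $Rh$ of the $K$ bits by the pairs $(l,i)\in[R]\times\mathbb Z_h$.
Choose independent uniform shifts $\sigma_1,\dots,\sigma_R\in\mathbb Z_h$.
Store $y_i$ in all positions $(l,i+\sigma_l)$ and put $T_i=\frac1R\sum_lD_{(l,i+\sigma_l)}$.
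With the same convention for decoding, this is a scheme for $h$ bits.
The distribution $T$ does not depend on the shifts, and it is the expectation of every $T_i$.

Associate with a distribution $D$ having marginals $\nu_1,\nu_2$ the matrix with entries $D(q_1,q_2)/\sqrt{\nu_1(q_1)\nu_2(q_2)}$.
Its norm is at most $1$ by the Cauchy--Schwarz inequality.
By~\eqref{eq:hoeffding}, the probability that the matrices of $T_i$ and $T$ differ by $\varepsilon$ or more in norm for some $i$ is at most
\[
h\,2^{2c(K)+1}e^{-\varepsilon^2R/32}.
\]
Here $\varepsilon^2R\ge\frac12\sqrt{C_1K}$, while $c(K)+\log h=O(\sqrt K)$.
So the probability is less than $1$ for large $C_1$, and some choice of shifts gives $|\E_{T_i}fg-\E_Tfg|\le\varepsilon\|f\|\|g\|$ for all $i,f,g$.
The left side does not change when $f$ and $g$ are centered, which proves~\eqref{eq:close}.
\end{proof}

Let us now describe the encoding.
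Fix $Y$ and $h$ from Lemma~\ref{lem:round}, and put
\[
\varepsilon=\frac1{6nh},\qquad\eta=\frac{\varepsilon^2}{24},\qquad\theta=\frac{\eta^2}{64}.
\]
Fix the scheme given by Lemma~\ref{lem:scheme} for these $h$ and $\varepsilon$.
Its cost is $c=2c(K)$ with $K=s^{O(1)}$.
Let $Q=Q_1\cup Q_2$.

The pairs $(\bm y,A)$ that satisfy $\bm y\in Y$ and~\eqref{eq:dec} are accepted by a nondeterministic circuit of size $s^{O(1)}2^{O(c)}$, because~\eqref{eq:dec} consists of at most $h2^{2c}$ conditions on $2c+1$ bits each.
We turn the circuit into a system of equations in variables $w_\alpha$, $\alpha\in\{0,1\}^k$, where $k=O(c+\log s)$.
Each equation has the form $g_j(w_\alpha,w_\beta,w_\gamma)=0$, where
\[
g_1(x,x',x'')=x+x'-x'',\qquad g_2(x,x',x'')=xx'-x'',\qquad g_3(x,x',x'')=x''-1.
\]
Such equations express that the inputs are Boolean, that the gates work correctly, and that the output is $1$.
They also compute, for each $q\in Q$, a variable $w_{\alpha(q)}=A(q)$ from the bits of $A(q)$.
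Put $d=14k$ and choose a prime $p>2^c$ with
\begin{equation}\label{eq:p}
d/p\le\min\bigl\{\eta\theta^2,\ (\eta/16)^{1/\tau}\bigr\},\qquad\log p=O(c+\log s).
\end{equation}
The solutions of the system over $\F=\F_p$ yield exactly the pairs $(\bm y,A)$ above.
All estimates below that need $p$ to be large follow from~\eqref{eq:p}.

Write a point $\xi\in\F^{3k}$ as $(\xi^1,\xi^2,\xi^3)$ with $\xi^j\in\F^k$, and denote its coordinates by $\xi_1,\dots,\xi_{3k}$.
Let $\chi_j(\xi)$ be the multilinear polynomial whose restriction to $\{0,1\}^{3k}$ is the indicator of the triples $(\alpha,\beta,\gamma)$ occurring in an equation with $g_j$.
For a polynomial $G$ on $\F\times\F^{3k}$ put $w_G(\zeta)=G(0,\zeta,0,0)$, $\zeta\in\F^k$.
We call $G$ \emph{valid} if $\deg G\le d$ and
\begin{equation}\label{eq:valid}
\chi_j(\xi)\,g_j\bigl(w_G(\xi^1),w_G(\xi^2),w_G(\xi^3)\bigr)
=\sum_{l=1}^{3k}\xi_l(\xi_l-1)\,G\bigl(3k(j-1)+l,\ \xi\bigr),\quad j=1,2,3,
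\end{equation}
for all $\xi$.
(This way of certifying that a polynomial vanishes on a cube is taken from~\cite{BenSasson:2008}.)

If $G$ is valid, then the restriction of $w_G$ to $\{0,1\}^k$ solves the system.
So $G$ determines a vector $\bm y(G)\in Y$ and a table $A_G$ satisfying~\eqref{eq:dec}.
Every $\bm y\in Y$ arises in this way.
Indeed, let $w$ be the multilinear extension of a corresponding solution.
With $w$ in place of $w_G$, the left side of~\eqref{eq:valid} has degree at most $5k$ and vanishes on $\{0,1\}^{3k}$.
Division with remainder writes it as $\sum_l\xi_l(\xi_l-1)U_{jl}(\xi)$ with $\deg U_{jl}\le5k$.
Interpolating $w(\xi^1)$ and the $U_{jl}(\xi)$ at the values $0,1,\dots,9k$ of the first variable gives a valid $G$.

A \emph{node over} $q\in Q$ is a tuple $v=(q,\xi,b,b')$ with $\xi\in\F^{3k}$ and $b,b'\in\F^{3k+1}$.
It defines the linear map $\Lambda_v\colon\F^8\to\F^{3k+1}$ that sends the unit vectors $\bm e_1,\dots,\bm e_8$ to
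\[
(0,\xi^1,0,0),\ \ (0,\xi^2,0,0),\ \ (0,\xi^3,0,0),\ \ (1,0,0,0),\ \ (0,\xi),\ \ (0,\alpha(q),0,0),\ \ b,\ \ b'.
\]
A \emph{label} for $v$ is a polynomial $\ell$ on $\F^8$ of degree at most $d$ such that, for $j=1,2,3$,
\[
\chi_j(\xi)\,g_j\bigl(\ell(\bm e_1),\ell(\bm e_2),\ell(\bm e_3)\bigr)
=\sum_{l=1}^{3k}\xi_l(\xi_l-1)\,\ell\bigl((3k(j-1)+l)\bm e_4+\bm e_5\bigr).
\]
Thus, for $\deg G\le d$, the polynomial $G\circ\Lambda_v$ is a label if and only if~\eqref{eq:valid} holds at the point $\xi$.
If $G$ is valid, the value of this label at $\bm e_6$ is $A_G(q)$.
A \emph{labelling} assigns labels $\ell_v$ to some of the nodes.
Whenever an event mentions $\ell_v$, it includes the condition that $v$ is labelled.

In \emph{the experiment for $q$}, we choose a uniform node $v$ over $q$ and, independently, a uniform point $t\in\F^8$ with $(t_7,t_8)\ne(0,0)$.
We put $r=\Lambda_vt$.
The point $r$ is uniform in $\F^{3k+1}$ and independent of $(\xi,t)$.
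By the Schwartz--Zippel lemma, two distinct polynomials of degree at most $d$ agree at $t$ with probability at most $2d/p$.

Let $t'$ be an independent copy of $t$, and put $r'=\Lambda_vt'$.
The vectors $(t_7,t_8)$ and $(t_7',t_8')$ are proportional with probability $1/(p+1)$.
For any fixed $t,t'$ for which they are not, the points $r$ and $r'$ are independent and uniform.
So a real function $f$ on $\F^{3k+1}$ with mean zero satisfies
\[
\E\bigl(\E[f(r)\mid v]\bigr)^2=\E f(r)f(r')\le\tfrac1p\E f^2.
\]
Passing to the adjoint operator, we obtain for every set $U$ of nodes over $q$
\begin{equation}\label{eq:var}
\Var_r\Pr[v\in U\mid r]\le\tfrac1p\Pr[v\in U].
\end{equation}

The next lemma is the usual list-decoding consequence of the low-degree test (cf.~\cite{Moshkovitz:2008}).

\begin{lemma}\label{lem:decode}
Suppose that a labelling and a function $f\colon\F^{3k+1}\to\F$ satisfy $\Pr[\ell_v(t)=f(r)]\ge\eta$ in the experiment for $q$.
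Then $\Pr[\ell_v=G\circ\Lambda_v]\ge\theta$ for some valid $G$.
\end{lemma}

\begin{proof}
Let $W$ be the set of points $r$ with $\Pr[\ell_v(t)=f(r)\mid r]\ge\eta/2$.
Then $\Pr[\ell_v(t)=f(r),\ r\in W]\ge\eta/2$.
Outside $W$, redefine $f(r)$ as the $(d+1)$th power of the first coordinate of $r$.
Now the points outside $W$ at which $f$ agrees with a given polynomial of degree at most $d$ form a fraction at most $(d+1)/p$ of the space.

Take $t'$ and $r'$ as above.
Condition on the event that $(t_7,t_8)$ and $(t_7',t_8')$ are not proportional and $r\ne r'$.
This event has probability at least $1-2/p$, and it depends only on $v$ and the line $\lambda$ through $t$ and $t'$.
Under this condition $\Lambda_v\lambda$ is a uniform line of $\F^{3k+1}$, and, given $v$ and $\lambda$, the point $r$ is uniform on it.
The map $\Lambda_v$ carries $\ell_v|_\lambda$ to a polynomial of degree at most $d$ on this line.
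Hence, choosing on every line the polynomial that agrees best with $f$, we get agreement at least $\eta/2-2/p\ge\eta/4$.

The low-degree test with $\delta_0=\eta/8$ gives a polynomial $G$ of degree at most $d$ with $\Pr[G(r)=f(r)]\ge\eta/8$.
Then $\Pr[G(r)=f(r),\ r\in W]\ge\eta/16$, and the definition of $W$ gives $\Pr[\ell_v(t)=G(\Lambda_vt)]\ge\eta^2/32$.
Consequently,
\[
\Pr[\ell_v=G\circ\Lambda_v]\ge\eta^2/32-2d/p\ge\theta.
\]
In particular, \eqref{eq:valid} holds for a fraction at least $\theta>3d/p$ of the points $\xi$.
Both sides of~\eqref{eq:valid} have degree at most $3d$, so it holds identically.
\end{proof}

For $q_1\in Q_1$ and $q_2\in Q_2$, \emph{the test for $(q_1,q_2)$} is the following.
Choose a uniform point $r\in\F^{3k+1}$.
Then choose $(v_1,t^1)$ and $(v_2,t^2)$ independently, from the experiments for $q_1$ and for $q_2$ conditioned on $r$.
The test \emph{accepts} if $\ell_{v_1}(t^1)=\ell_{v_2}(t^2)$.
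If $U_j$ is a set containing a fraction $\delta_j$ of the nodes over $q_j$, then~\eqref{eq:var} gives
\begin{equation}\label{eq:mix}
\Pr[v_1\in U_1,\ v_2\in U_2]\le\delta_1\delta_2+\tfrac1p\sqrt{\delta_1\delta_2}.
\end{equation}

\begin{lemma}\label{lem:types}
For every labelling, some of the labelled nodes $v$ can be given a \emph{type}, which is a valid polynomial $G$ with $\ell_v=G\circ\Lambda_v$, so that the following holds.
Say that there is a \emph{match} if $v_1$ and $v_2$ both have types and these are equal.
Then in the test for any pair $(q_1,q_2)$,
\[
\Pr[\text{the test accepts and there is no match}]\le\varepsilon\Pr[\text{there is no match}].
\]
\end{lemma}

\begin{proof}
For each $q$ we assign types greedily.
Choose a valid $G$ that maximizes the number of still untyped nodes $v$ over $q$ with $\ell_v=G\circ\Lambda_v$.
If these form a fraction at least $\theta$ of all nodes over $q$, give them the type $G$ and repeat; otherwise stop.
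At most $1/\theta$ types occur over $q$.
Lemma~\ref{lem:decode}, applied to the labels of the untyped nodes, shows that for every function $f$
\begin{equation}\label{eq:junk}
\Pr[v\text{ has no type},\ \ell_v(t)=f(r)]<\eta.
\end{equation}

Fix $(q_1,q_2)$.
Let $\rho$ be the probability that there is no match, and let $\omega$ be the probability that the test accepts without a match.
Given $r$, the value $\ell_{v_2}(t^2)$ is independent of $(v_1,t^1)$.
So, by averaging~\eqref{eq:junk}, the test accepts with $v_1$ untyped with probability at most $\eta$, and the same holds for $v_2$.
If it accepts with two different types $G$ and $G'$, then $G(r)=G'(r)$.
This has probability at most $\theta^{-2}d/p\le\eta$.
Thus $\omega\le3\eta=\varepsilon^2/8$, which settles the case $\rho\ge\varepsilon/8$.

Suppose that $\rho<\varepsilon/8$.
Let $a_G$ and $a'_G$ be the fractions of nodes of type $G$ over $q_1$ and over $q_2$.
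By~\eqref{eq:mix} and the Cauchy--Schwarz inequality, $1-\rho\le\sum_Ga_Ga'_G+1/p$.
Hence some $G$ has $a_G\ge1-\rho-1/p$, and then $a'_G\ge a_G-\rho$.
Let $U_j$ be the set of nodes over $q_j$ that do not have this type $G$, and let $\delta_j$ be their fraction.
We have $\delta_j\le\varepsilon/4+1/p<1/2$.
The sizes of the greedy classes do not increase, so $G$ was the first type chosen over $q_1$ and over $q_2$.
Therefore no node $v\in U_1\cup U_2$ has the label $G\circ\Lambda_v$.

Put $\kappa=\Pr[v_1\in U_1,\ v_2\in U_2]$.
If exactly one of $v_1,v_2$ has type $G$, there is no match.
Hence $\delta_j\le\kappa+\rho$ and $\delta_1+\delta_2\le2\kappa+\rho$.
By~\eqref{eq:mix},
\[
\kappa\le\Bigl(\frac\varepsilon4+\frac2p\Bigr)\sqrt{\delta_1\delta_2}\le\frac\varepsilon3(\kappa+\rho),
\]
so $\kappa\le\varepsilon\rho/2$.
If the test accepts while $v_1$ has type $G$ and $v_2\in U_2$, then the distinct polynomials $\ell_{v_2}$ and $G\circ\Lambda_{v_2}$ agree at $t^2$.
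This has probability at most $\delta_2\cdot2d/p$.
Together with the symmetric case,
\[
\omega\le\kappa+(\delta_1+\delta_2)\frac{2d}p\le\frac{\varepsilon\rho}2+\frac{4d}p\rho\le\varepsilon\rho.\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:1}}]
The case $|X|=1$ is trivial, so we use the construction above.
Let $N_0$ be the number of pairs $(v,\ell)$ in which $\ell$ is a label for the node $v$.
There are at most $2^{c+1}p^{9k+2}$ nodes, and each has between $1$ and $p^{(d+1)^8}$ labels.
So $\log N_0=O((c+\log s)^9)$.
We construct a projection for every $N\ge N_0$, which proves~\eqref{eq:main} and the theorem.

Identify the nodes with distinct elements of $[N]$ and, separately, the pairs $(v,\ell)$ with distinct elements of $[N]$.
For $i\in[h]$ define a linear function on $\phi_N$ by
\begin{equation}\label{eq:map}
\hat y_i(\bm z)=\E\sum_{\substack{\ell_1,\ell_2\\ \ell_1(t^1)=\ell_2(t^2)}}
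\Dec_i\bigl(q_1,q_2,\ell_1(\bm e_6),\ell_2(\bm e_6)\bigr)\;
z_{\{v_1,v_2\},\,\{(v_1,\ell_1),(v_2,\ell_2)\}}.
\end{equation}
The expectation is over $(q_1,q_2)\sim T_i$ and the test for $(q_1,q_2)$, and $\ell_j$ runs over the labels for $v_j$.
We extend $\Dec_i$ by zero to answers outside $\{0,\dots,2^c-1\}$.
Note that $v_1\ne v_2$, because $Q_1$ and $Q_2$ are disjoint.
We claim that the affine map $\bm z\mapsto B(\hat{\bm y}(\bm z))$ sends $\phi_N$ onto $\conv X$.

Let $G$ be valid, and take a permutation $\pi$ with $\pi(v)=(v,G\circ\Lambda_v)$ for all nodes $v$.
At $\bm z^\pi$ the sum in~\eqref{eq:map} always equals $\Dec_i(q_1,q_2,A_G(q_1),A_G(q_2))=y_i(G)$.
So the image contains $B(Y)=X$.

It remains to show that $B(\hat{\bm y}(\bm z^\pi))\in\conv X$ for an arbitrary permutation $\pi$.
Define a labelling by putting $\ell_v=\ell$ if $\pi(v)=(v,\ell)$, and assign types by Lemma~\ref{lem:types}.
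Let $\mu_i(G)$ be the probability that both $v_1$ and $v_2$ have type $G$ when $(q_1,q_2)\sim T_i$.
Let $\mu(G)$ be the same probability when $(q_1,q_2)\sim T$.
Put $\rho_i=1-\sum_G\mu_i(G)$ and $\rho=1-\sum_G\mu(G)$.

At $\bm z^\pi$ the sum in~\eqref{eq:map} is $0$ or $1$.
If there is a match of type $G$, it equals $y_i(G)$.
Otherwise it can be nonzero in two cases only.
In the first case the test accepts, which has probability at most $\varepsilon\rho_i$ by Lemma~\ref{lem:types}.
In the second case $\pi$ reverses the edge: $\pi(v_1)=(v_2,\ell_2)$ and $\pi(v_2)=(v_1,\ell_1)$.
Then $v_1$ is unlabelled, and $v_1$ determines $v_2$.
The node $v_1$ is unlabelled with probability at most $\rho_i$, and, given $q_1,q_2,r,v_1$, the component $\xi$ of $v_2$ is uniform.
So the second case has probability at most $\rho_i/p\le\varepsilon\rho_i$.
Thus
\begin{equation}\label{eq:first}
\Bigl|\hat y_i(\bm z^\pi)-\sum_G\mu_i(G)y_i(G)\Bigr|\le2\varepsilon\rho_i.
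\end{equation}

We now compare $\mu_i$ with $\mu$.
Consider the probability that $v$ has type $G$, given $r$, in the experiment for $q$.
As a function of $q\in Q_1$ call it $f_{G,r}$, and as a function of $q\in Q_2$ call it $g_{G,r}$.
Then
\[
\mu_i(G)=\E_r\E_{T_i}f_{G,r}\,g_{G,r},\qquad\mu(G)=\E_r\E_Tf_{G,r}\,g_{G,r}.
\]
Put $V=\frac12\E_r\sum_G(\Var f_{G,r}+\Var g_{G,r})$.
By~\eqref{eq:close}, $\sum_G|\mu_i(G)-\mu(G)|\le\varepsilon V$.
By~\eqref{eq:gap}, any functions $f$ and $g$ satisfy
\[
\E_Tfg\le\frac{(\E f)^2+(\E g)^2}2+\frac{\Var f+\Var g}4
=\frac{\E f^2+\E g^2}2-\frac{\Var f+\Var g}4.
\]
We sum this over $G$ and average over $r$.
Since $\sum_Gf_{G,r}^2\le1$ and $\sum_Gg_{G,r}^2\le1$ pointwise, we get $1-\rho\le1-V/2$.
Therefore
\[
\sum_G|\mu_i(G)-\mu(G)|\le2\varepsilon\rho,\qquad\text{and so}\qquad\rho_i\le2\rho.
\]
Together with~\eqref{eq:first} this gives
\[
\Bigl|\hat y_i(\bm z^\pi)-\sum_G\mu(G)y_i(G)\Bigr|\le6\varepsilon\rho=\frac\rho{nh},\qquad i\in[h].
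\]
The measure $\mu$ has total mass $1-\rho$ and does not depend on $i$.
By Lemma~\ref{lem:round}, $B(\hat{\bm y}(\bm z^\pi))\in\conv X$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prop:1}}]
Let $L(\phi_N)=\conv X$.
Choose vertices $\bm z^0,\dots,\bm z^D$ of $\phi_N$ spanning a simplex of maximum volume, where $D=\dim\phi_N\le N^4$.
As in Lemma~\ref{lem:round}, the barycentric coordinates of $\bm z^\pi$ lie in $[-1,1]$ and can be computed from $\pi$ by a circuit of size $N^{O(1)}$.
Round the coordinates of each point $L(\bm z^j)\in[0,1]^n$ to multiples of $1/(4n(D+1))$.
This defines an affine map $L'$ with $\|L'(\bm z^\pi)-L(\bm z^\pi)\|_1\le1/4$ for all $\pi$.

The circuit guesses $\pi$ and accepts $\bm x\in\{0,1\}^n$ if $\|L'(\bm z^\pi)-\bm x\|_1\le1/4$.
Every $\bm x\in X$ is the image of a vertex under $L$, so it is accepted.
If $\bm x\notin X$, then the $\ell_1$-distance from $\bm x$ is affine on $[0,1]^n$ and at least $1$ on $X$.
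It is therefore at least $1$ on $\conv X$, and $\bm x$ is rejected.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:2}}]
We use variables with values $\pm1$.
Affine functions on $\BQP(m)$ are then the polynomials of degree at most two on $\{-1,1\}^m$.

For the upper bound, let $m$ be the power of two with $n!\le m<2\cdot n!$, and let $\bm h_1,\dots,\bm h_m$ be the rows of a Hadamard matrix.
The functions $\langle\bm h_a,\bm x\rangle^2/m^2$ are nonnegative and have sum $1$, and the $a$th of them equals $1$ at $\bm x=\bm h_a$.
So $\BQP(m)$ projects onto a simplex with $m$ vertices, and hence onto $\QAP(n)$ and $\phi_n$.

Since $\phi_n$ is a projection of $\QAP(n)$, it suffices to prove the lower bound for $\phi_n$.
Suppose that $\BQP(m)$ projects onto $\phi_n$.
Write the projection as a multilinear polynomial map and multiply its linear terms by a new variable $x_0$.
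We get a multilinear map $\Phi$ that sends $\{-1,1\}^{m+1}$, and therefore the whole cube $[-1,1]^{m+1}$, into $\phi_n$.
For every $\pi$ there is $\bm x^\pi\in\{-1,1\}^{m+1}$ with $\Phi(\bm x^\pi)=\bm z^\pi$.
For an affine function $f$ on $\phi_n$,
\[
f(\Phi(\bm x))=f(\Phi(\bm 0))+\bm x^TA_f\bm x,
\]
where $A_f$ is symmetric, has zero diagonal, and depends linearly on $f$.

We first show that for nonnegative affine functions $f_a$ on $\phi_n$ with $\sum_af_a=1$ there is a strictly positive probability vector $w$ such that
\begin{equation}\label{eq:weights}
\sum_a\|A_{f_a}\bm x\|_{1/w}^2\le30^2\,\|\bm x\|_w^2\qquad\text{for all }\bm x\in\R^{m+1}.
\end{equation}
Choose independent uniform signs $\sigma_a$ and put $A_\sigma=\sum_a\sigma_aA_{f_a}$.
Since $|\sum_a\sigma_af_a|\le1$, we have $|\bm x^TA_\sigma\bm x|\le2$ on the cube, and by polarization $|\bm x^TA_\sigma\bm y|\le4$ there.
By~\eqref{eq:groth} there is a strictly positive probability vector $w_\sigma$ with $\|A_\sigma\bm x\|_{1/w_\sigma}\le16\|\bm x\|_{w_\sigma}$ for all $\bm x$.
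Put $w=\E w_\sigma$.
For each coordinate $t$, the Khintchine and Cauchy--Schwarz inequalities give
\[
\sum_a(A_{f_a}\bm x)_t^2\le3\bigl(\E|(A_\sigma\bm x)_t|\bigr)^2\le3w(t)\,\E\frac{(A_\sigma\bm x)_t^2}{w_\sigma(t)}.
\]
Dividing by $w(t)$ and summing over $t$ proves~\eqref{eq:weights}, since $3\cdot16^2<30^2$.

For $i,a\in[n]$ put
\[
f_{ia}(\bm z)=\frac1{n-2}\Bigl(\sum_{I\ni i}\sum_{J\ni a}z_{I,J}-1\Bigr).
\]
At $\bm z^\pi$ this equals $1$ if $\pi(i)=a$, and $0$ otherwise.
Consequently, on $\phi_n$ we have
\begin{equation}\label{eq:triangle}
z_{\{i,j\},\{a,b\}}\ge f_{ia}+f_{jb}-1,\qquad i\ne j,\quad a\ne b.
\end{equation}
Let $w_i$ be the vector given by~\eqref{eq:weights} for the family $(f_{ia})_a$, and let $w_I$ be the vector for the family $(z_{I,J})_J$.
Write $z_{I,J}(\Phi(\bm x))=\beta_{I,J}+\bm x^TA_{I,J}\bm x$.
Since $\Phi(\bm 0)\in\phi_n$, we have $\beta_{I,J}\ge0$ and $\sum_J\beta_{I,J}=1$.

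Put $M=240^2$.
For every edge $I=\{i,j\}$, split the $m+1$ coordinates into three sets $S_{I,i}$, $S_{I,j}$, $U_I$ such that
\[
w_I\le Mw_i\ \text{ on }S_{I,i},\qquad w_I\le Mw_j\ \text{ on }S_{I,j},\qquad w_I>M\max(w_i,w_j)\ \text{ on }U_I.
\]
Then $w_i(U_I)\le1/M$ and $w_j(U_I)\le1/M$.
Let $\bm x|_S$ denote the vector $\bm x$ with the coordinates outside $S$ replaced by zeros.
For $i\in I$ define the positive semidefinite quadratic forms
\[
H_{I,i,J}(\bm x)=\frac{\beta_{I,J}\|\bm x\|_{w_i}^2+\bigl\|A_{I,J}(\bm x|_{S_{I,i}})\bigr\|_{1/w_I}^2}{1+900M}.
\]
By~\eqref{eq:weights} and the choice of $S_{I,i}$,
\begin{equation}\label{eq:sum}
\sum_JH_{I,i,J}(\bm x)\le\|\bm x\|_{w_i}^2.
\end{equation}

Fix $\pi$ and $I=\{i,j\}$.
Put $J=\pi(I)$, $\bm x=\bm x^\pi$, and $\bm x'=\bm x|_{S_{I,i}}+\bm x|_{S_{I,j}}$.
For $f=f_{i,\pi(i)}$, inequality~\eqref{eq:weights} gives
\[
1-f(\Phi(\bm x'))=(\bm x-\bm x')^TA_f(\bm x+\bm x')
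\le30\,\|\bm x-\bm x'\|_{w_i}\|\bm x+\bm x'\|_{w_i}\le\frac{60}{\sqrt M}=\frac14.
\]
The same holds for $f_{j,\pi(j)}$.
The point $\Phi(\bm x')$ lies in $\phi_n$, so it satisfies~\eqref{eq:triangle}.
Using $\|\bm x'\|_{w_I}\le1$, we obtain
\[
\frac12\le z_{I,J}(\Phi(\bm x'))\le\beta_{I,J}
+\bigl\|A_{I,J}(\bm x|_{S_{I,i}})\bigr\|_{1/w_I}
+\bigl\|A_{I,J}(\bm x|_{S_{I,j}})\bigr\|_{1/w_I}.
\]
One of the three terms is at least $1/6$.
Since $\|\bm x^\pi\|_{w_i}=1$, it follows that
\[
H_{I,i,\pi(I)}(\bm x^\pi)+H_{I,j,\pi(I)}(\bm x^\pi)\ge2\gamma,\qquad\gamma=\frac1{72(1+900M)}.
\]
Summing over all edges, we find for every $\pi$ an index $i$ with
\begin{equation}\label{eq:large}
\sum_{j\ne i}H_{\{i,j\},i,\{\pi(i),\pi(j)\}}(\bm x^\pi)\ge\gamma(n-1).
\end{equation}
Fix $i$ and $a$ such that~\eqref{eq:large} and $\pi(i)=a$ hold for at least $n!/n^2$ permutations.

Choose $b_j\in[n]\setminus\{a\}$, $j\ne i$, independently and uniformly.
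Let $Z_j$ be the matrix of the form $H_{\{i,j\},i,\{a,b_j\}}$ in a fixed basis that is orthonormal for $\|\cdot\|_{w_i}$.
By~\eqref{eq:sum}, $\|Z_j\|\le1$ and $\|\E Z_j\|\le1/(n-1)$.
If the $b_j$ are the values $\pi(j)$ of one of the selected permutations, then $\|\sum_jZ_j\|\ge\gamma(n-1)$ by~\eqref{eq:large}.
So, for large $n$, the bound~\eqref{eq:chernoff} gives
\[
\frac{e^{-n}}n\le\frac{n!}{n^2(n-1)^{n-1}}\le(m+1)\Bigl(\frac e{\gamma(n-1)}\Bigr)^{\gamma(n-1)}.
\]
Hence $m\ge n^{(\gamma-o(1))n}$, and the theorem holds with $\gamma_0=\gamma/2$.
\end{proof}

\end{document}
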